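\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{A Short Proof of the Deterministic Sampling Conditions for Robust Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we give a short, self-contained proof of the theorem of Ashraphijuo, Aggarwal and Wang on sampling patterns that determine a generic low-rank matrix despite $s$ noisy entries. The proof differentiates one linear relation and then counts parameters. It uses no result on noiseless completion and does not locate the noise. It also weakens the hypotheses: the pattern has to withstand only $s$ deletions instead of $s+1$, and the noise may be any fixed $s$-sparse matrix. The guarantees for finite completability and for random sampling follow as well. For column-wise noise, we show that the original probabilistic guarantee fails as stated, and we prove a corrected version.
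\end{abstract}

\section{Introduction}

This letter is concerned with robust matrix completion, in which a low-rank matrix is to be recovered from some of its entries, at most $s$ of which are wrong. The main theorem of Ashraphijuo, Aggarwal and Wang \cite[Theorem~2]{AAW} gives a combinatorial condition on the sampling pattern under which almost every matrix is recovered uniquely. We give a simpler proof of this theorem.

The proof in \cite{AAW} first identifies the support of the noise and then completes the remaining entries. These steps quote the finite and unique completability theorems of Pimentel-Alarc\'on, Boston and Nowak \cite{PBN}, which contain most of the difficulty and build on \cite{PNB}. Tsakiris \cite{TsP} pointed out flaws in the analysis of \cite{PBN}. Using Pl\"ucker coordinates and the linkage matching fields of \cite{SZ}, he proved finiteness, and uniqueness among generic completions, for noiseless patterns that split into suitable groups of columns. In \cite{TsM}, following an idea of Amini, such a splitting is derived from the counting condition of \cite{PBN} by matroid base packing.

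We compare a competing completion with the true matrix directly. To the competing column space we attach an integer $k\ge0$, which vanishes only if that space is the true one. For rank $r$, the space is described by $rk$ parameters, while at least $(r+1)k$ columns each impose an equation. This forces $k=0$. Finite completability is not needed first, the pattern is not split, no matching theorem is used, and degenerate competitors need no separate treatment. The noise only changes the constant terms of the equations.

Some ingredients have precedents. The statement of Lemma~\ref{direct} can be deduced from Lov\'asz's theorem on Dilworth truncations \cite{Lov}, and it is close to Whiteley's theorem on liftings of generic pictures \cite{Whi}. Recent proofs of those theorems use induction \cite{ADT} and Hall's theorem \cite{DLLM}, respectively. We prove the lemma in a few lines by differentiation. We have not seen this proof elsewhere, although differentiating at a generic point is a familiar device in rigidity theory \cite{Con}. Viewing each column as a constraint on the column space comes from \cite{PBN}, the use of algebraic independence in completion from \cite{KTT}, and deleting each possible noise support from \cite{AAW}.

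Section II sets up the model and recalls the hypothesis of \cite{AAW}. Section III proves the main theorem and then treats random sampling. The whole proof of the main theorem consists of Lemmas \ref{direct}--\ref{count} and the paragraph after Theorem~\ref{unique}. Section IV discusses column-wise noise, and Section V concludes.

\section{Model and Notations}

Let $1\le r<d$ and $[d]=\{1,\dots,d\}$. The data matrix is $X=UC$, with $U\in\R^{d\times r}$ and $C\in\R^{r\times N}$. The noise $W\in\R^{d\times N}$ has at most $s$ nonzero entries. We observe $Y=X+W$ on a pattern $\Omega\subseteq[d]\times[N]$, and $\Omega_j\subseteq[d]$ is the set of rows observed in column $j$. A \emph{completion} is a matrix of rank at most $r$ that differs from $Y$ in at most $s$ positions of $\Omega$. The matrix $X$ is \emph{recovered} if it is the only completion.

We write $c_j,w_j,y_j$ for the columns of $C,W,Y$. For a matrix or vector $A$, $\col A$ is its column space and $A_\sigma$ is its restriction to the rows in $\sigma$.

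\begin{definition}
A pattern $\omega$ is \emph{$q$-spread} if there is a set $I$ of $q(d-r)$ columns such that, for all $B\subseteq[d]$ with $|B|\ge r$,
\begin{equation}\label{spread}
\#\{j\in I:\omega_j\subseteq B\}\le q(|B|-r).
\end{equation}
\end{definition}

Adding entries preserves this property. Taking $|B|=r$ shows that $|\omega_j|>r$ for $j\in I$.

In this notation, \cite[Theorem~2]{AAW} assumes that $|\Omega_j|\ge r+s+1$ for all $j$, and that every $\omega$ obtained from $\Omega$ by deleting $s+1$ entries has the following property. There are disjoint sets $I_1,I_2$ of $r(d-r)$ and $d-r$ columns, and $(r+1)$-element sets $\varphi_j\subseteq\omega_j$ of a prescribed form, such that
\begin{align}
\Big|\bigcup_{j\in J}\varphi_j\Big|&\ge |J|/r+r &&(\emptyset\ne J\subseteq I_1),\label{one}\\
\Big|\bigcup_{j\in J}\varphi_j\Big|&\ge |J|+r &&(\emptyset\ne J\subseteq I_2).\label{two}
\end{align}
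(See Remark~\ref{disjoint} on the meaning of ``disjoint''.) A set $B$ with $|B|\ge r$ then contains at most $r(|B|-r)$ sets of the first kind and $|B|-r$ of the second. So \eqref{one} makes $\omega$ $r$-spread, and \eqref{one} and \eqref{two} together make it $(r+1)$-spread.

Fix $W$, and let $\Q(W)$ be the field generated by its entries. We call $X$ \emph{generic} if the entries of $U$ and $C$ are algebraically independent over $\Q(W)$. This excludes only the zero sets of countably many nonzero polynomials, so almost every $X$ is generic. It includes the setting of \cite{AAW}, where the data and the noise values are generic together. From now on $X$ is generic and $F=\Q(W,U)$. We use three consequences.
\begin{itemize}
\item[(G1)] Any $r$ rows of $U$ are linearly independent. If $|\sigma|>r$, then $\col U_\sigma$ contains no nonzero vector $w$ with entries in $\Q(W)$, since some $(r+1)$-minor of $[\,U_\sigma\mid w\,]$ is a nonzero polynomial in $U$ over $\Q(W)$.
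\item[(G2)] The elements of $F$ are rational functions of $U$ over $\Q(W)$, so they can be differentiated with respect to any entry of $U$.
\item[(G3)] The $rN$ entries of $C$ are algebraically independent over $F$. Hence, by transcendence degree, a field that contains them and is generated over $F$ by $n$ numbers has $n\ge rN$. If $n=rN$, it is algebraic over $F(C)$.
\end{itemize}

\section{Sampling Conditions for Completion under Sparse Noise}

In this section, we compare $U$ with an arbitrary matrix $V\in\R^{d\times r}$. Denote their rows by $u_i$ and $v_i$. For $G\in\R^{r\times r}$, put
\begin{align*}
B_G&=\{i\in[d]: v_i=u_iG\},\\
L_G&=\{b\in F^{1\times d}: bU=0,\ \operatorname{supp}b\subseteq B_G\}.
\end{align*}
By (G1), $\dim_F L_G=\max\{|B_G|-r,0\}$. Every $b\in L_G$ satisfies $bV=bUG=0$. The first lemma shows that these spaces are independent, much as eigenspaces for distinct eigenvalues are.

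\begin{lemma}\label{direct}
The sum of the spaces $L_G$ is direct.
\end{lemma}

\begin{proof}
Otherwise, take a relation $b_1+\dots+b_p=0$ with $0\ne b_t\in L_{G_t}$, distinct $G_t$, and $p\ge2$ minimal. Then $b_2,\dots,b_p$ are linearly independent over $F$, and hence over $\R$.

Let $\partial$ be the derivative with respect to the $(i,\alpha)$ entry of $U$. We have $\sum_t\partial b_t=0$, and $\partial b_t$ is supported in $B_{G_t}$. Differentiating $b_tU=0$ gives $(\partial b_t)U=-b_t(i)e_\alpha$, where $e_\alpha$ is the $\alpha$-th unit row vector. Therefore
\[
0=\sum_t(\partial b_t)V=\sum_t(\partial b_t)UG_t=-\sum_t b_t(i)\,e_\alpha G_t .
\]
(Neither $V$ nor $G_t$ is differentiated.) Since $i$ is arbitrary, $\sum_tG_t(\alpha,\beta)\,b_t=0$ for all $\alpha,\beta$. Subtracting $G_1(\alpha,\beta)$ times the original relation leaves a relation among $b_2,\dots,b_p$, which must be trivial. Thus $G_2=G_1$, a contradiction.
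\end{proof}

The next lemma weighs the number of parameters of a subspace against the number of columns that distinguish it from $\col U$.

\begin{lemma}\label{space}
Let $\omega$ be $q$-spread, and let $\mathcal V\subseteq\R^d$ be a subspace of dimension $r$. There are an integer $k\ge0$ and a basis matrix $V$ of $\mathcal V$ such that

(i) the entries of $V$ lie in a field generated over $F$ by $rk$ numbers, and $\mathcal V=\col U$ if $k=0$;

(ii) for at least $qk$ columns $j$, some $a_j\in F^{1\times d}$ supported in $\omega_j$ satisfies $a_jU=0$ and $a_jV\ne0$.
\end{lemma}

\begin{proof}
Start with any basis matrix $V$, and let $m=\sum_G\dim_F L_G$. By Lemma~\ref{direct}, the common kernel $K\subseteq\R^d$ of all the $L_G$ has dimension $d-m$. It contains $\col U$ and $\mathcal V$. Put $k=d-m-r$, so that $k=0$ gives $\mathcal V=K=\col U$.

The space $K$ has a basis matrix $P$ with entries in $F$, and $V=PZ$ for an $(r+k)\times r$ matrix $Z$ of rank $r$. Change the basis of $\mathcal V$ so that $r$ rows of $Z$ form the identity matrix; this only relabels the sets $B_G$. The other $rk$ entries of $Z$ give (i).

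By \eqref{spread}, at most $qm$ of the sets $\omega_j$, $j\in I$, lie in some $B_G$. So at least $q(d-r)-qm=qk$ lie in none. For these $j$, no $G$ satisfies $V_{\omega_j}=U_{\omega_j}G$; that is, $\col V_{\omega_j}\not\subseteq\col U_{\omega_j}$. The left kernel of $U_{\omega_j}$ has a basis with entries in $F$, and one vector of this basis does not annihilate $V_{\omega_j}$. Extending it by zeros gives $a_j$.
\end{proof}

We now count the parameters of a completion.

\begin{lemma}\label{count}
In Lemma~\ref{space}, suppose that $|\omega_j|\ge r$ for all $j$. Let $X'$ agree with $Y$ on $\omega$, with $\col X'\subseteq\mathcal V$. Then the entries of $X'$ and $C$ lie in a field generated over $F$ by at most $rN-(q-r)k$ numbers.
\end{lemma}

\begin{proof}
Write $X'=VC'$. Let $E$ be generated over $F$ by the $rk$ numbers in (i) and the $rN$ entries of $C'$. It contains the entries of $X'$. It also contains those of $C$, because $U_{\omega_j}c_j=(Vc'_j-w_j)_{\omega_j}$ and $U_{\omega_j}$ has rank $r$. For each $j$ in (ii),
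\[
(a_jV)\,c'_j=a_jy_j=a_jw_j\in F .
\]
Since $a_jV\neq0$, this equation makes one coordinate of $c'_j$ redundant as a generator. At most $rk+rN-qk$ generators remain.
\end{proof}

The choices $q=r$ and $q=r+1$ give finite and unique completability, respectively. The second result does not use the first.

\begin{theorem}[Finite Completability]\label{finite}
Suppose that $|\Omega_j|\ge r+s$ for all $j$, and that $\Omega$ remains $r$-spread after any $s$ entries are deleted. Then, for every $W$ with at most $s$ nonzero entries, almost every $X$ has finitely many completions.
\end{theorem}

\begin{proof}
Every completion agrees with $Y$ on one of the finitely many patterns $\omega$ obtained by deleting $s$ entries. By Lemma~\ref{count} and (G3), its entries are algebraic over the countable field $F(C)$. For each $\omega$, these completions therefore form a countable real algebraic set. Such a set is finite, because a real algebraic set has finitely many connected components \cite{Whitney}.
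\end{proof}

\begin{theorem}[Unique Completability]\label{unique}
Suppose that $|\Omega_j|\ge r+s+1$ for all $j$, and that $\Omega$ remains $(r+1)$-spread after any $s$ entries are deleted. Then, for every $W$ with at most $s$ nonzero entries, almost every $X$ is recovered.
\end{theorem}

\begin{proof}
A completion $X'$ agrees with $Y$ on some $\omega$ obtained by deleting $s$ entries. Choose an $r$-dimensional $\mathcal V\supseteq\col X'$. Lemma~\ref{count} and (G3) give $rN\le rN-k$. Hence $k=0$, and $X'=UC''$ for some $C''$. In each column,
\[
U_{\omega_j}(c''_j-c_j)=(w_j)_{\omega_j},\qquad |\omega_j|>r .
\]
By (G1), both sides vanish and $c''_j=c_j$. Thus $X'=X$.
\end{proof}

A pattern that remains $(r+1)$-spread after any $s+1$ deletions also does so after any $s$ deletions. By Section II, Theorem~\ref{unique} therefore contains \cite[Theorem~2]{AAW}. Likewise, Theorem~\ref{finite} contains \cite[Theorem~1]{AAW}.

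\begin{remark}\label{disjoint}
In \cite{AAW}, a column offers $|\omega_j|-r$ candidates for $\varphi_j$, which share $r$ rows. As in \cite{PBN}, ``disjoint'' has to mean that \eqref{one} and \eqref{two} use different columns of the data. If they could use different candidates from the same column, the statement would be false, as the following example shows.

Take $r=2$ and $s=0$, and index the rows by $\mathbb Z_8$. For $t\in\mathbb Z_4$, observe four columns on $E_t=\{2t,2t+1,2t+2\}$ and one long column on $E_t\cup E_{t+1}$. After one deletion, three copies of each $E_t$ survive. Every long column offers a triple other than the $E_t$, and at least three long columns offer two. A direct check shows that $E_0,\dots,E_3$ and two such triples from different long columns satisfy \eqref{two}. Two such families, together using each long column once, give \eqref{one}, and a third gives \eqref{two}.

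However, the even rows of the long columns form a $4\times4$ matrix with one missing entry in each row and column. Its rank-two completions correspond to the two lines that meet four general lines in projective $3$-space, and in each of them any two rows are independent. The second completion extends to the other columns, each of which has two observed even rows. It extends to the odd rows by taking the same combinations of neighboring rows as in $X$. So $X$ is not recovered.
\end{remark}

For random sampling, \eqref{spread} can be verified by a union bound. Logarithms are natural, and $0<\epsilon\le1$.

\begin{lemma}\label{random}
Let $q\ge1$ and $N\ge q(d-r)$. Let the $\Omega_j$ be independent, uniformly random $l$-element subsets of $[d]$, where
\begin{equation}\label{samples}
l\ge\max\{12\log(d/\epsilon)+12+18s,\ 2r+3s\}.
\end{equation}
With probability at least $1-\epsilon$, the pattern $\Omega$ remains $q$-spread after any $s$ entries are deleted.
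\end{lemma}

\begin{proof}
Let $I$ consist of the first $n=q(d-r)$ columns. Suppose that a set $B$ of size $b=d-t$ violates \eqref{spread} after the deletions. Then $l-s\le b<d$, and at least $h=q(b-r)-s+1$ of the original sets $\Omega_j$, $j\in I$, lie in $B$. Since $b\ge2(r+s)$, we have $qb/2\le h\le qb$. The probability $p$ that $\Omega_j\subseteq B$ satisfies $1-lt/d\le p\le e^{-lt/d}$. Hence
\[
p^h\le e^{-lq\min(b,t)/4},\qquad n(1-p)\le qlt .
\]
We bound the probability that some $B$ of size $b$ contains at least $h$ of the sets. If $b\le t$, we use $\binom nh\le(ed/b)^{qb}\le d^{qb}$ to get
\[
\binom db\binom nh p^h\le\big(d^2e^{-l/4}\big)^{qb}\le\epsilon/d .
\]
If $t<b$, we use $n-h=qt+s-1$ to get
\begin{align*}
d^{\,t}p^h\sum_{i\le n-h}\frac{(qlt)^i}{i!}
&\le d^{\,t}p^h\,12^{qt+s-1}e^{qlt/12}\\
&\le\tfrac1{12}\big(12^{s+1}d\,e^{-l/6}\big)^{qt}\le\epsilon/d,
\end{align*}
since the last bracket is at most $2\epsilon/d\le1$ by \eqref{samples}. Summing over $b$ completes the proof.
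\end{proof}

\begin{theorem}[Random Sampling]\label{prob}
Sample $\Omega$ as in Lemma~\ref{random}. With probability at least $1-\epsilon$, the conclusion of Theorem~\ref{finite} holds if $N\ge r(d-r)$, and that of Theorem~\ref{unique} holds if $N\ge(r+1)(d-r)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{random} with $q=r$ or $q=r+1$, and note that $l\ge r+s+1$.
\end{proof}

Further samples preserve these conclusions. In its intended range $l\ge r+s+1$, the bound in \cite[Theorem~3]{AAW} forces $l>12\log(d/\epsilon)+36(r+s+1)$, which implies \eqref{samples}. So that theorem follows as well.

\section{Sampling Conditions for Completion under Column-wise Noise}

The second model of \cite{AAW} allows up to $g\ge1$ noisy entries in every column. In this section, a completion may accordingly differ from $Y$ in $g$ observed positions of each column.

Without a further assumption, no pattern guarantees recovery in this model. The reason is the familiar ambiguity of matrices that are both sparse and of low rank \cite{CSPW}. Let $W$ be supported on the first row, with any values, generic or not. Replacing the first row of $X$ by any vector in its row space gives a completion. There are thus infinitely many completions even when every entry is observed, and \cite[Theorem~6]{AAW} fails as stated. Similarly, the hypotheses of \cite[Theorems 4 and 5]{AAW} are never met: deleting $g+1$ entries from each column can empty a row, which violates \eqref{one} for $J=I_1$.

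Our count does give a guarantee if the number of noisy entries in each column is known exactly.

\begin{theorem}[Column-wise Noise]\label{column}
Suppose that exactly $g$ observed entries of each column are noisy, and let $\omega$ be the pattern of the other observed entries. For almost every choice of $X$ and of the noise values,

(i) there are finitely many completions if $\omega$ is $r$-spread and $|\omega_j|\ge r$ for all $j$;

(ii) $X$ is recovered if $\omega$ is $(r+1)$-spread and $|\omega_j|>r$ for all $j$.
\end{theorem}

\begin{proof}
We may assume that $W$ vanishes outside $\Omega$, and that its $gN$ noise values and the entries of $U$ and $C$ are algebraically independent over $\Q$. Given a completion $X'$, write $Y=X'+W'$ on $\Omega$, where $W'$ is supported on a set $T\subseteq\Omega$ with $g$ positions per column.

Apply Lemma~\ref{space} to $\omega$ and an $r$-dimensional $\mathcal V\supseteq\col X'$, now with $F=\Q(U)$, which is the noiseless case of that lemma. Write $X'=VC'$. For $qk$ columns $j$ we have $a_j(Vc'_j+w'_j)=a_jy_j=0$, which eliminates one coordinate of $c'_j$. So the entries of $X'$ and $W'$ lie in a field generated over $F$ by at most $(r+g)N-(q-r)k$ numbers. This field contains the observed entries of $Y$. Hence it contains the entries of $C$ and the noise values, which are $(r+g)N$ algebraically independent numbers over $F$.

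For $q=r$, the entries of $X'$ are therefore algebraic over $\Q(U,C,W)$, and finiteness follows as in Theorem~\ref{finite}. For $q=r+1$ we get $k=0$. The last step of the proof of Theorem~\ref{unique}, applied to $\Omega\setminus T$, then gives $X'=X$.
\end{proof}

In particular, suppose that each column independently has $l$ uniformly random observed entries, of which a uniformly random $g$ are noisy. By Lemma~\ref{random} with $s=0$, if
\[
l-g\ge\max\{12\log(d/\epsilon)+12,\ 2r\},
\]
then with probability at least $1-\epsilon$ part (i) applies when $N\ge r(d-r)$, and part (ii) applies when $N\ge(r+1)(d-r)$. For $l>g$, the bound in \cite[Theorem~6]{AAW} implies this one. Its conclusion thus holds in this narrower noise model.

\section{Conclusions}

We proved the unique completability theorem of \cite{AAW}, under weaker hypotheses, from a direct-sum lemma and a count of parameters. The same count gives finite completability and a corrected guarantee for column-wise noise. The argument concerns identifiability only, and it does not provide an efficient recovery algorithm.

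\end{document}
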